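# Ishikawa iterations with irregular parameters for equilibrium and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ishikawa-type scheme of Cianciaruso, Marino and Muglia for a monotone bifunction $G$ and a nonexpansive mapping $T$ with $Fix(T)\cap EP(G)\ne\emptyset$. We assume $\alpha_n\to0$, $\sum\alpha_n=\infty$, and an averaging condition weaker than $\liminf\beta_n>0$. The remaining parameter hypotheses are replaced by conditions on sums over intervals of indices. We obtain necessary and sufficient conditions for strong convergence over two classes of problems: a class containing convex minimization in every Hilbert space, and the class in which $T$ is demicompact. For general monotone $G$ we prove a sufficient condition which requires neither a lower bound nor any regularity of the resolvent parameters. It is also necessary on a family of two-level sequences. This family shows that parameters which work in every finite dimension can fail in $\ell^2$, and that increasing the resolvent parameters can destroy convergence. We also determine all pairs $(\beta_n),(r_n)$ for which the two assumptions on $(\alpha_n)$ suffice.

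**Key Words and Phrases:** equilibrium problem, fixed points, nonexpansive mappings, viscosity approximation, Ishikawa iterations.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a mapping $T:C\to H$ and a bifunction $G:C\times C\to\mathbb R$ we write
$$Fix(T)=\{x\in C:Tx=x\},\qquad EP(G)=\{x\in C:G(x,y)\ge0\ \ \forall y\in C\}.$$
We fix a contraction $f:H\to H$ with constant $\kappa$, a bounded self-adjoint operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and a number $\gamma>0$ with $\mu:=\bar\gamma-\gamma\kappa>0$.

Building on work of Halpern [7], Moudafi [11] and Xu [15], Marino and Xu [10] used the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$$
to solve the variational inequality for $A-\gamma f$ on the fixed point set of a nonexpansive mapping. An equilibrium step was added to viscosity iterations by S. Takahashi and W. Takahashi [14] and by Plubtieng and Punpaeng [12]. Cianciaruso, Marino and Muglia [5] then considered, for $C=H$, the scheme
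$$\begin{cases}x_0\in H,\\ u_n\in C,\quad G(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=\beta_nx_n+(1-\beta_n)Tu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.\end{cases}\tag{1.1}$$
Let $T$ be nonexpansive, let $G$ satisfy (E1)–(E4) below, and let $F:=Fix(T)\cap EP(G)\neq\emptyset$. Their theorem gives strong convergence to the unique $z\in F$ with
$$\langle\gamma f(z)-Az,p-z\rangle\le0\qquad\forall p\in F,\tag{1.2}$$
under the hypotheses

- (A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (B1) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (R1) $\liminf r_n>0$;
- (R2) $r_{n+1}-r_n\to0$.

Conditions such as (R2) can be avoided by the methods of Maingé [9] and of Aoyama and Kimura [1]. The closest result known to us is due to Sulaver [13, Theorem 3.1], who also relaxes (R1). For $A=I$, $\gamma=1$, $\beta_n=0$ and strongly quasi-nonexpansive $T$ with $I-T$ demiclosed at zero, convergence is proved there under (A1) and
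$$\sum_{\{n:\ \alpha_n\ge\varepsilon r_n^m\}}\alpha_n<\infty\qquad\forall\varepsilon>0.\tag{1.3}$$
Here $m=2$ in general, and $m=1$ under condition (E5) below, which covers convex minimization. The exponents are sharp, but (1.3) compares $\alpha_n$ with $r_n$ at the same index and is not necessary.

In this paper we compare sums over intervals instead. Assume (A1) and, for simplicity, $\liminf\beta_n>0$. Consider the requirement that $\sum_{n\in J}\alpha_n\to0$ as the interval $J$ moves to infinity subject to
$$\sum_{n\in J}(1-\beta_n)\min\{r_n,1\}^m\le1 .$$
We prove the following.

- With $m=1$, it is necessary and sufficient for convergence on all problems satisfying (E5).
- With $m=2$, it is necessary and sufficient for convergence on all problems with demicompact $T$, and also on all finite-dimensional problems.
- With $m=2$, it is not sufficient in $\ell^2$, even for linear problems.

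For general problems we prove convergence under a third condition, (W3), which is much weaker than (1.3) with $m=2$. We show that it is exact on a family of two-level sequences; we do not claim that it is necessary for arbitrary sequences. We also find the exact replacement for (B1), (R1) and (R2) in the theorem of [5].

The main difficulty is that the iterates may be close to equilibrium only at rare indices, separated by unbounded gaps. Lemma 3.3 carries weak limits backward across such gaps.

## 2. Preliminary results

**Lemma 2.1** ([10]). *If $0<t\le\|A\|^{-1}$, then $\|I-tA\|\le1-t\bar\gamma$.*

The bifunction $G$ will always satisfy, for $x,y,v\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}G(tv+(1-t)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([4, 6]). *For $r>0$ and $x\in H$ there is exactly one $u=S_rx\in C$ such that $G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The set $EP(G)$ is closed and convex. A point $p\in C$ belongs to it if and only if $G(y,p)\le0$ for all $y\in C$.*

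A mapping $T:C\to H$ with a fixed point is *quasi-nonexpansive* if, for some $\nu\ge0$,
$$\|Tx-p\|^2\le\|x-p\|^2-\nu\|x-Tx\|^2\qquad(x\in C,\ p\in Fix(T)).$$
It is *strongly* quasi-nonexpansive if one can take $\nu>0$. In either case $Fix(T)$ is closed and convex.

We say that $I-T$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$ imply $Tv=v$. This holds for nonexpansive $T$ (see [2]). We call $T$ *demicompact* if every bounded sequence with $v_j-Tv_j\to0$ has a norm convergent subsequence. This is automatic when $\dim H<\infty$.

**Lemma 2.3.** *Let $T$ be quasi-nonexpansive with $I-T$ demiclosed at zero. Let $U_j:[0,1]\to C$ be uniformly bounded step functions with $U_j\rightharpoonup Y$ in $L^2(0,1;H)$ and $\int_0^1\|U_j-TU_j\|^2\to0$. Then the mean of $Y$ over any nondegenerate subinterval lies in $Fix(T)$.*

*Proof.* Suppose $\langle v,\cdot\rangle\le a$ on $Fix(T)$, and let $\varepsilon>0$. By weak compactness and demiclosedness, there is $\eta>0$ such that $\langle v,U_j(t)\rangle\le a+\varepsilon$ whenever $\|U_j(t)-TU_j(t)\|\le\eta$. The measure of the remaining $t$ tends to zero. So each mean of $Y$ lies in every closed half-space containing $Fix(T)$. □

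An *interval of indices* is a finite set of consecutive nonnegative integers. For a nonnegative sequence $(a_n)$ we put $a(J)=\sum_{n\in J}a_n$. We write $a[n,m]$ and $a[n,m)$ for the sums over $n\le k\le m$ and $n\le k<m$.

Let $(\alpha_n)\subset\,]0,1[$ satisfy (A1). Let $\Omega_n$ be the shortest interval starting at $n$ with $\alpha(\Omega_n)\ge1$, so that $\alpha(\Omega_n)\le2$. For $E\subset\mathbb N$ put
$$\operatorname{dens}E=\limsup_{n\to\infty}\alpha(E\cap\Omega_n).$$
This set function is subadditive, and it vanishes when $\alpha(E)<\infty$. The next lemma is a form of the one-sided Hardy–Littlewood maximal inequality.

**Lemma 2.4.** *Let $D_n\ge0$ and $D(J)\le K(1+\alpha(J))$ for all intervals $J$. For $\Lambda>0$, let $Z_\Lambda$ be the set of $n$ for which some $m\ge n$ satisfies $\alpha[n,m]\le1$ and $D[n,m]>\Lambda\alpha[n,m]$. Then $\operatorname{dens}Z_\Lambda\le4K/\Lambda$.*

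*Proof.* Take the first point of $Z_\Lambda\cap\Omega_n$ with its associated interval, then the first point not yet covered, and so on. These intervals are disjoint, cover $Z_\Lambda\cap\Omega_n$, and lie in an interval $J$ with $\alpha(J)\le3$. Hence $\Lambda\,\alpha(Z_\Lambda\cap\Omega_n)\le D(J)\le4K$. □

We end with two facts on real sequences. The first is a variant of Xu's lemma [15].

**Lemma 2.5.** *Let $a_n,\eta_n\ge0$ and $a_{n+1}\le(1-\mu\alpha_n)a_n+\eta_n$ for large $n$. If $\eta(\Omega_n)\to0$, then $a_n\to0$.*

*Proof.* For large $n$ and $\Omega_n=[n,m]$ we have $a_{m+1}\le e^{-\mu}a_n+\eta(\Omega_n)$, and $a_k\le a_n+\eta(\Omega_n)$ for $k\in\Omega_n$. Apply this to consecutive intervals of this form. □

**Lemma 2.6.** *Let $c_n\in[0,1]$, $\epsilon_n\in\{-1,1\}$ and $\omega_n=\epsilon_0\cdots\epsilon_{n-1}$. Suppose that a real sequence satisfies*
$$x_{n+1}=\alpha_n+(1-\alpha_n)\epsilon_n(1-c_n)x_n,\qquad x_n\to0.$$
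*Then $\sum_{n\in J_j}\alpha_n\omega_{n+1}\to0$ for any intervals $J_j$ such that $\min J_j\to\infty$ and $\alpha(J_j)+c(J_j)$ is bounded.*

*Proof.* Put $y_n=\epsilon_n(1-c_n)x_n$, so that $y_n\to0$. Sum over $J_j$ the identity
$$\omega_{n+1}x_{n+1}-\omega_nx_n=\alpha_n\omega_{n+1}(1-y_n)-c_n\omega_nx_n.\qquad\square$$

## 3. Main results

We consider (1.1) with $\alpha_n\in\,]0,1[$ satisfying (A1), $\beta_n\in[0,1[$ and $r_n>0$. We always assume (E1)–(E4) and $F\ne\emptyset$. Since $A-\gamma f$ is Lipschitz and strongly monotone, (1.2) has a unique solution $z$. Put $w=\gamma f(z)-Az$ and
$$\lambda_n=1-\beta_n,\quad \rho_n=\min\{r_n,1\},\quad b_n=\beta_n\lambda_n,\quad s_n=\lambda_n\rho_n,\quad d_n=\lambda_n\rho_n^2 .$$

In place of (B1) we use the following condition, which holds if $\liminf\beta_n>0$.

- (B2) There are $L,\eta>0$ such that $b(J)\ge\eta$ for every interval $J$ with $\lambda(J)\ge L$.

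In Lemmas 3.1–3.3 we assume one of the following.

- (T1) $T$ is nonexpansive and (B2) holds.
- (T2) $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and either $\liminf\beta_n>0$ or $T$ is strongly quasi-nonexpansive.

The interval conditions are these.

- (W1) $\alpha(J_j)\to0$ for all intervals $J_j$ with $\min J_j\to\infty$ and $s(J_j)\le1$.
- (W2) The same holds with $d$ in place of $s$.
- (W3) For every nondecreasing $\varphi:[0,\infty[\,\to\,]0,\infty[$, the set
$$E(\varphi)=\big\{n:\ d[n,m]\le\varphi(s[n,m))\,\alpha[n,m]\ \text{ for all }m\ge n\big\}$$
satisfies $\operatorname{dens}E(\varphi)=0$.

Since $s_n,d_n\le1$, splitting intervals shows that the bound $1$ in (W1) and (W2) may be replaced by any larger constant. Condition (W3) holds, with every $E(\varphi)$ finite, as soon as there are $m(n)\ge n$ such that
$$\sup_ns[n,m(n))<\infty,\qquad\frac{\alpha[n,m(n)]}{d[n,m(n)]}\to0.\tag{3.1}$$

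One part of the main theorem uses the following condition from [13].

- (E5) If $v_j\in C$, $v_j\rightharpoonup v$ and $G(v_j,z)\to0$, then $v\in EP(G)$.

It holds for $G(x,y)=g(y)-g(x)$ with $g$ convex and lower semicontinuous, for variational inequalities with a cocoercive operator, and for strongly monotone $G$ [13, Corollary 3.2].

We write
$$\sigma_n=\|x_n-u_n\|,\qquad\delta_n=\|x_n-Tu_n\|,\qquad\pi_n=-G(u_n,z)\ge0,$$
$$\Delta_n(\zeta)=\|x_{n+1}-\zeta\|^2-\|x_n-\zeta\|^2 .$$
Let $H_0$ be the closed linear span of $z$ and all the $x_n$. The letters $K,K_\zeta$ denote constants independent of the indices, which may change from line to line.

**Lemma 3.1.**

(i) *The sequences $(x_n),(u_n),(Tu_n),(y_n)$ are bounded, and*
$$\|x_{n+1}-y_n\|\le K\alpha_n,\qquad\|x_{n+1}-x_n\|\le\lambda_n\delta_n+K\alpha_n.\tag{3.2}$$
*For large $n$,*
$$\|x_{n+1}-z\|^2\le(1-\mu\alpha_n)\|x_n-z\|^2+2\alpha_n\langle w,x_{n+1}-z\rangle.\tag{3.3}$$

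(ii) *For $p\in F$ we have $\|y_n-p\|\le\|x_n-p\|$ and $\Delta_n(p)\le K_p\alpha_n$. For $\zeta\in Fix(T)$,*
$$\Delta_n(\zeta)\le-2s_nG(\zeta,u_n)+K_\zeta(\alpha_n+s_n\sigma_n).\tag{3.4}$$

(iii) *There are numbers $D_n\ge\alpha_n+\lambda_n(\sigma_n^2+\delta_n^2)+s_n\pi_n$ such that $D(J)\le K(1+\alpha(J))$ for all intervals $J$. They can be chosen so that, for any intervals $J_j$,*
$$D(J_j)\to0\quad\Longrightarrow\quad\sum_{k\in J_j}|\Delta_k(p)|\to0\quad\forall p\in F\cap H_0.\tag{3.5}$$

*Proof.* Let $\zeta\in Fix(T)$ and $\chi_n=\langle x_n-u_n,\zeta-u_n\rangle$. By (1.1) and (E2),
$$\chi_n\le r_nG(u_n,\zeta)\le-r_nG(\zeta,u_n).\tag{3.6}$$
Also $\|u_n-\zeta\|^2=\|x_n-\zeta\|^2-\sigma_n^2+2\chi_n$. The identity for the squared norm of a convex combination then gives
$$\|y_n-\zeta\|^2\le\|x_n-\zeta\|^2-\lambda_n\sigma_n^2-b_n\delta_n^2-\nu\lambda_n\|u_n-Tu_n\|^2+2\lambda_n\chi_n.\tag{3.7}$$
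If $\zeta\in F$, then $\chi_n\le0$, so $u_n$, $Tu_n$ and $y_n$ are no farther from $\zeta$ than $x_n$ is.

(i) Write $x_{n+1}-z=v_n+\alpha_nw$, where
$$v_n=(I-\alpha_nA)(y_n-z)+\alpha_n\gamma(f(x_n)-f(z)).$$
By Lemma 2.1, $\|v_n\|\le(1-\mu\alpha_n)\|x_n-z\|$ for large $n$. Boundedness follows by induction, and (3.2) then follows from (1.1). The inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ gives (3.3).

(ii) By (3.2) and (3.7), $\Delta_n(\zeta)\le2\lambda_n\chi_n+K_\zeta\alpha_n$. This settles the case of $p\in F$ and, by (3.6), proves (3.4) when $r_n\le1$. If $r_n>1$, then $s_n=\lambda_n$ and $G(\zeta,u_n)\le|\chi_n|$. Hence $\chi_n\le-G(\zeta,u_n)+2|\chi_n|$. Since $|\chi_n|\le K_\zeta\sigma_n$, (3.4) follows again.

(iii) For $\zeta=z$ we have $\lambda_n\chi_n\le-s_n\pi_n$. Summing (3.7) and using (3.2), we get
$$\sum_{n\in J}\big(\lambda_n\sigma_n^2+b_n\delta_n^2+\nu\lambda_n\|u_n-Tu_n\|^2+s_n\pi_n\big)\le K(1+\alpha(J)).\tag{3.8}$$
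We claim that also
$$\sum_{n\in J}\lambda_n\delta_n^2\le K(1+\alpha(J)).\tag{3.9}$$
Under (T2) this follows from (3.8) and $\delta_n\le\sigma_n+\|u_n-Tu_n\|$.

Under (T1), let $\widetilde T=TP_C$, where $P_C$ is the metric projection, and put $R_n=\|x_n-\widetilde Tx_n\|$. Then $|R_n-\delta_n|\le\sigma_n$. The point $x'=\beta_nx_n+\lambda_n\widetilde Tx_n$ satisfies
$$\|x'-\widetilde Tx'\|\le\|x'-\widetilde Tx_n\|+\|x_n-x'\|=R_n,\qquad\|x_{n+1}-x'\|\le\lambda_n\sigma_n+K\alpha_n .$$
Therefore $R_{n+1}\le R_n+2\lambda_n\sigma_n+K\alpha_n$.

Cut $J$ into consecutive intervals $J_0,\dots,J_N$ with $\lambda(J_i)\le L+1$ for all $i$ and $\lambda(J_i)\ge L$ for $i<N$. For $i\ge1$, (B2) gives $l\in J_{i-1}$ with $R_l^2\le\eta^{-1}\sum_{J_{i-1}}b_nR_n^2$. Iterate the recursion from $l$ to $k\in J_i$. By Cauchy–Schwarz,
$$R_k^2\le K\sum_{n\in J_{i-1}\cup J_i}(b_n\delta_n^2+\lambda_n\sigma_n^2+\alpha_n)$$
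if $\alpha(J_{i-1}\cup J_i)\le1$. Otherwise the same bound holds because $(R_n)$ is bounded. Multiply by $\lambda_k$ and sum. The interval $J_0$ contributes at most a constant, so (3.8) gives (3.9).

Next, $\Delta_n(p)\le K_p\alpha_n$ implies
$$\sum_{n\in J}|\Delta_n(p)|\le2K_p\alpha(J)-\sum_{n\in J}\Delta_n(p)\qquad(p\in F),\tag{3.10}$$
and the last sum telescopes. Choose a dense sequence $(p_i)$ in the separable set $F\cap H_0$. For sufficiently small weights $\theta_i>0$, the numbers
$$D_n=\alpha_n+\lambda_n(\sigma_n^2+\delta_n^2)+s_n\pi_n+\sum_i\theta_i|\Delta_n(p_i)|$$
satisfy the required bound.

If $D(J_j)\to0$, then $\sum_{J_j}\Delta_n(p_i)\to0$ for each $i$. The telescoping sums $\sum_{J_j}\Delta_n(p)$ are Lipschitz in $p$, uniformly in $j$. Hence they tend to zero on all of $F\cap H_0$, and (3.10) gives (3.5). □

**Lemma 3.2.** *Let $x_{k_j}\rightharpoonup p$ and $\sigma_{k_j}+\delta_{k_j}\to0$. Then $p\in Fix(T)$. Moreover, $p\in F$ if $\sigma_{k_j}/\rho_{k_j}\to0$, or if (E5) holds and $\pi_{k_j}\to0$.*

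*Proof.* We have $u_{k_j}\rightharpoonup p$ and $u_{k_j}-Tu_{k_j}\to0$, so $p\in Fix(T)$. The case of (E5) is immediate. In the other case, (1.1) and (E2) give $G(y,u_k)\le K_y\sigma_k/\rho_k$ for each $y\in C$. Weak lower semicontinuity yields $G(y,p)\le0$, and Lemma 2.2 applies. □

The next lemma is the main step. Its proof derives an inequality of the kind that defines Bénilan's integral solutions [3]. We test this inequality with a time average of the unknown, in the spirit of classical uniqueness proofs for weak solutions [8]. No bound on $m_j-n_j$ is assumed.

**Lemma 3.3.** *Let $n_j\le m_j$, $\sup_js[n_j,m_j)<\infty$ and $D[n_j,m_j)\to0$. If $x_{m_j}\rightharpoonup p\in F$, then $x_{n_j}\rightharpoonup p$.*

*Proof.* Passing to subsequences, it suffices to assume $x_{n_j}\rightharpoonup q$ and prove $q=p$. Put $J_j=[n_j,m_j)$.

*Step 1: reduction to $q\in Fix(T)$.* By (3.2) and Cauchy–Schwarz,
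$$\|x_l-x_k\|\le\big(\lambda[k,l)\,D[k,l)\big)^{1/2}+KD[k,l)\qquad(k\le l).\tag{3.11}$$
If $\lambda(J_j)\le1$ for infinitely many $j$, this gives $q=p$. Otherwise, for large $j$, the interval $J_j$ has an initial segment whose $\lambda$-sum lies in $[1,2]$. This segment contains an index $k_j$ with $\sigma_{k_j}^2+\delta_{k_j}^2\le D(J_j)$. By (3.11), $x_{k_j}\rightharpoonup q$, so $q\in Fix(T)$ by Lemma 3.2.

*Step 2: an integral inequality.* Fix $\zeta\in Fix(T)$. Since
$$\Delta_k(\zeta)=\Delta_k(p)-2\langle x_{k+1}-x_k,\zeta-p\rangle,$$
inequality (3.4) gives
$$\langle x_{k+1}-x_k,\zeta-p\rangle\ge s_kG(\zeta,u_k)-\varepsilon_k,\qquad\varepsilon_k=|\Delta_k(p)|+K_\zeta(\alpha_k+s_k\sigma_k).$$
We have $p\in F\cap H_0$ and $\sum_{J_j}s_k\sigma_k\le(s(J_j)D(J_j))^{1/2}$. So $\varepsilon(J_j)\to0$ by (3.5).

We may assume that $\tau_j:=s(J_j)>0$ converges to some $\tau$. Put $t_k=s[n_j,k)/\tau_j$ for $n_j\le k\le m_j$. Let $X_j:[0,1]\to H$ be piecewise affine with $X_j(t_k)=x_k$, and let $U_j=u_k$ on $[t_k,t_{k+1}[$.

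By (E4), $G(\zeta,\cdot)$ is the supremum on $C$ of its continuous affine minorants. For each such minorant $\ell$ and all $0\le a\le a'\le1$,
$$\langle X_j(a')-X_j(a),\zeta-p\rangle\ge\tau_j\int_a^{a'}\ell(U_j(t))\,dt-\varepsilon(J_j).\tag{3.12}$$
If $\tau=0$, take $\zeta=q$, $a=0$ and $a'=1$. In the limit $-\|q-p\|^2\ge0$, as required.

*Step 3: the limit curve is constant.* Let $\tau>0$. By (3.2),
$$\int_0^1\big(\|X_j-U_j\|^2+\|U_j-TU_j\|^2\big)\le KD(J_j)/\tau_j\to0 .$$
Along a subsequence, $X_j$ and $U_j$ therefore have a common weak limit $Y$ in $L^2(0,1;H)$. Put
$$V(t)=\int_t^1(Y-p),\qquad\overline Y(t)=p+\frac{V(t)}{1-t}\quad(t<1).$$
By Lemma 2.3, $\overline Y(t)\in Fix(T)$.

Let $t\in\,]0,1[$ be a Lebesgue point of $Y$. In (3.12) take $a'=1$, average over $a\in[t,t+h]$, let $j\to\infty$, and then let $h\downarrow0$. We obtain
$$\langle p-Y(t),\zeta-p\rangle\ge\tau(1-t)\,\ell(\overline Y(t)).$$
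The set of Lebesgue points does not depend on $\zeta$ or $\ell$. We may therefore choose $\zeta=\overline Y(t)$ and take the supremum over $\ell$. By (E1) the right side becomes zero, so $\langle Y(t)-p,V(t)\rangle\le0$. Thus
$$\frac d{dt}\|V(t)\|^2=-2\langle Y(t)-p,V(t)\rangle\ge0\quad\text{a.e.}$$
Since $V$ is absolutely continuous and $V(1)=0$, it follows that $V\equiv0$. Hence $Y=p$ a.e.

*Step 4: the initial point.* In (3.12) take $\zeta=q$ and $a=0$, and fix one minorant $\ell$. Average over $a'\in[0,h]$ and let $j\to\infty$. Since $Y=p$, we get $-\|q-p\|^2\ge-Kh$. Letting $h\downarrow0$ gives $q=p$. □

**Theorem 3.4.** *Assume (E1)–(E4), $F\neq\emptyset$, (A1), and either (T1) or (T2). Suppose that one of the following holds:*

(a) *(W3);*

(b) *(W1) and (E5);*

(c) *(W2), and $T$ is demicompact.*

*Then the sequences $(x_n)$, $(u_n)$ and $(y_n)$ defined by (1.1) converge strongly to the solution $z$ of (1.2).*

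*Proof.* Put $N_\varepsilon=\{n:\langle w,x_n-z\rangle>\varepsilon\}$. It suffices to prove
$$\operatorname{dens}N_\varepsilon=0\qquad\forall\varepsilon>0.\tag{3.13}$$
Indeed, (3.2) gives
$$\sum_{k\in\Omega_n}\alpha_k\|x_{k+1}-x_k\|\le\Big(D(\Omega_n)\sum_{\Omega_n}\alpha_k^2\Big)^{1/2}+K\sum_{\Omega_n}\alpha_k^2\to0 .$$
So (3.13) implies $\sum_{\Omega_n}\alpha_k\langle w,x_{k+1}-z\rangle^+\to0$. Then $x_n\to z$ by (3.3) and Lemma 2.5. The points $u_n$ and $y_n$ are no farther from $z$ than $x_n$ is.

Below, $Z_\Lambda$ is the set of Lemma 2.4 for the sequence $(D_n)$ of Lemma 3.1.

(a) Fix $\varepsilon,\Lambda>0$. We claim that for each integer $L\ge0$ there is $M_L>0$ such that
$$n\in N_\varepsilon\setminus Z_\Lambda,\quad m\ge n,\quad s[n,m)\le L\quad\Longrightarrow\quad d[n,m]\le M_L\,\alpha[n,m].$$
Otherwise there are intervals $J_j=[n_j,m_j]$ satisfying the premises, with $d(J_j)>j\alpha(J_j)$. Since $d(J_j)\le L+1$, we have $\alpha(J_j)\to0$. Since $n_j\notin Z_\Lambda$, we have $D(J_j)\le\Lambda\alpha(J_j)$ for large $j$. Hence $D(J_j)\to0$ and $D(J_j)/d(J_j)\to0$.

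Choose $k_j\in J_j$ minimizing $D_k/d_k$. Then $(\sigma_{k_j}^2+\delta_{k_j}^2)/\rho_{k_j}^2\to0$. By Lemma 3.2, along a subsequence, $x_{k_j}\rightharpoonup p\in F$. Lemma 3.3 applied to $[n_j,k_j)$ gives $x_{n_j}\rightharpoonup p$. Thus $\langle w,p-z\rangle\ge\varepsilon$, contrary to (1.2). This proves the claim.

With $\varphi(t)=\max\{M_L:L\le\lceil t\rceil\}$, the claim gives $N_\varepsilon\subset Z_\Lambda\cup E(\varphi)$. So $\operatorname{dens}N_\varepsilon\le4K/\Lambda$, and $\Lambda$ is arbitrary.

(b) Conditions (A1) and (W1) force $\sum s_n=\infty$. Let $m(n)$ be the least $m$ with $s[n,m]\ge1$. Then $s[n,m(n)]\le2$, so $\alpha[n,m(n)]\to0$.

Suppose $n_j\to\infty$ in $N_\varepsilon\setminus Z_\Lambda$. Then $D[n_j,m(n_j)]\to0$, so these intervals contain indices $k_j$ with $\sigma_{k_j}^2+\delta_{k_j}^2+\pi_{k_j}\to0$. Lemmas 3.2 and 3.3 again give a weak cluster point of $(x_{n_j})$ in $F$, contrary to (1.2). Hence $N_\varepsilon\setminus Z_\Lambda$ is finite for every $\Lambda$, and (3.13) follows.

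(c) Fix $\eta>0$. For large $n$, let $J_n=[l_n,n)$ be the shortest interval of this form with $\alpha(J_n)\ge\eta$. Then $l_n\to\infty$, and eventually $\alpha(J_n)\le2\eta$. So $D(J_n)$ is bounded, while $d(J_n)\to\infty$ by (W2).

Choose $k_n\in J_n$ with $D_{k_n}/d_{k_n}\to0$. Demicompactness and Lemma 3.2 give $\operatorname{dist}(x_{k_n},F)\to0$. By Lemma 3.1,
$$\operatorname{dist}(x_{k+1},F)\le\operatorname{dist}(x_k,F)+K\alpha_k .$$
Thus $\limsup\operatorname{dist}(x_n,F)\le2K\eta$. Since $\eta$ is arbitrary, $\operatorname{dist}(x_n,F)\to0$. By (1.2), every $N_\varepsilon$ is finite. □

We turn to necessity. The data in (a) and (b) below are those of [13, Examples 5.3 and 5.2], where they are used for parameters with a limiting ratio.

**Theorem 3.5.** *Assume (A1), and let $\beta_n\in[0,1[$ and $r_n>0$ be arbitrary.*

(a) *If (W1) fails, then $x_n\not\to z$ for a convex minimization problem on $\mathbb R$ with $T=I$.*

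(b) *If (W2) fails, then $x_n\not\to z$ for a problem on $\mathbb R^2$ in which $T$ is an orthogonal projection.*

*Consequently, under (B2) and for nonexpansive $T$, (W1) is necessary and sufficient for convergence on all problems satisfying (E5). Likewise, (W2) is necessary and sufficient for convergence on all problems with demicompact $T$, and on all finite-dimensional problems.*

*Proof.* Take $C=H$, $A=I$ and $\gamma=1$.

For (a), let $G(x,y)=(y^2-x^2)/2$ and $f\equiv1$. Then $F=\{0\}$, and (1.1) is the recursion of Lemma 2.6 with $\epsilon_n=1$ and $c_n=\lambda_nr_n/(1+r_n)\le s_n$.

For (b), let $G(x,y)=\langle Bx,y-x\rangle$, where $B$ is the rotation through $\pi/2$. Let $T$ be the projection onto the first axis, $f\equiv(1,0)$ and $x_0=0$. Again $F=\{0\}$. The iterates stay on the first axis and obey the same recursion with $c_n=\lambda_nr_n^2/(1+r_n^2)\le d_n$.

If the relevant condition fails, there are $\varepsilon>0$ and intervals $J_j$ with $\min J_j\to\infty$, $c(J_j)\le1$ and $\alpha(J_j)\ge\varepsilon$. After shortening them we also have $\alpha(J_j)\le\varepsilon+1$. Lemma 2.6 then excludes $x_n\to0$. The last assertions follow from Theorem 3.4. □

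We say that (1.1) *converges for all data* if $x_n\to z$ for every $H,C,A,f,\gamma,x_0$, every $G$ satisfying (E1)–(E4), and every nonexpansive $T$ with $F\neq\emptyset$. The next result is the exact form of [5, Theorem 3.3].

**Corollary 3.6.** *Let $\beta_n\in[0,1[$ and $r_n>0$. The following are equivalent.*

(i) *For every $(\alpha_n)\subset\,]0,1[$ satisfying (A1), the scheme converges for all data.*

(ii) *For some integer $N\ge0$,*
$$\liminf_n\sum_{k=n}^{n+N}\beta_k(1-\beta_k)>0\quad\text{and}\quad\liminf_n\sum_{k=n}^{n+N}(1-\beta_k)\min\{r_k,1\}>0 .$$

*Proof.* Assume (ii). An interval $J$ has at least $\lambda(J)$ elements, so (B2) holds. Since $d_k\ge s_k^2$, we have $d[n,n+N]\ge s[n,n+N]^2/(N+1)$. Hence (3.1) holds with $m(n)=n+N$, and Theorem 3.4(a) applies.

If (ii) fails, one of its two inequalities fails for every $N$. So there are successive disjoint intervals $J_j$, with $2j$ elements, such that either $s(J_j)\le1$ for all $j$ or $b(J_j)\le1$ for all $j$.

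In the first case use the data of Theorem 3.5(a). In the second, replace $T$ and $G$ in those data by $T=-I$ and $G=0$. Then $F=\{0\}$ and $y_n=(2\beta_n-1)x_n$. This gives the recursion of Lemma 2.6 with suitable signs and $c_n=2\min\{\beta_n,\lambda_n\}\le4b_n$.

In either case, choose $j$ indices of $J_j$ at which $\omega_{n+1}$ has the same value. Put $\alpha_n=1/(j+1)$ at these indices and $\alpha_n=2^{-n-1}$ at all others. Then (A1) holds and $|\sum_{J_j}\alpha_n\omega_{n+1}|\to1$. By Lemma 2.6, $x_n\not\to0$. □

Finally we show that (W3) cannot be replaced by (W2) in Theorem 3.4(a). For each $j\ge0$, let $P_j$ be a positive divisor of $2^j$ and let $t_j\in\,]0,1]$. Put $r_0=1$ and
$$\alpha_n=\frac1{n+2},\qquad\beta_n=\frac12,\qquad r_n=\begin{cases}1&\text{if }P_j\mid n,\\ t_j&\text{otherwise}\end{cases}\quad(2^j\le n<2^{j+1}).\tag{3.14}$$

**Theorem 3.7.** *For the parameters (3.14), the following are equivalent.*

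(i) *The scheme converges for all data.*

(ii) *Condition (W3) holds.*

(iii) *Along every subsequence on which $2^jt_j^2$ is bounded, $t_jP_j$ is bounded and $2^{-j}P_j\to0$.*

*If these fail, convergence fails for a linear $T$ and $G(x,y)=\langle Bx,y-x\rangle$, with $B$ bounded and skew-adjoint on $\mathbb R^2$ or $\ell^2$.*

*Proof.* (iii)⇒(ii). Fix $\varphi$, and let $n\in E(\varphi)$ with $2^j\le n<2^{j+1}$. The choice $m=n$ gives $2^jt_j^2\le2\varphi(0)$. Now let $m$ be the least multiple of $P_j$ with $m\ge n$. Then $r_m=1$, so
$$\tfrac12\le d[n,m]\le\varphi(t_jP_j)\,2^{-j}P_j .$$
By (iii), these two inequalities hold together for only finitely many $j$. So $E(\varphi)$ is finite.

(ii)⇒(i) is Theorem 3.4(a).

(i)⇒(iii). Suppose $2^jt_j^2\le M$ along a subsequence. If $2^j/P_j$ is bounded along a further subsequence, then so is $d[2^j,2^{j+1})$, while $\alpha[2^j,2^{j+1})\ge1/3$. Then (W2) fails and Theorem 3.5(b) applies. It remains to construct a counterexample when $2^jt_j^2\le M$ and $t_jP_j\to\infty$ along a subsequence.

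*The data.* Let $C=H=\ell^2$, with orthonormal basis $e,g_1,h_1,g_2,h_2,\dots$. We select $j_1<j_2<\cdots$ from this subsequence and set
$$\theta_i=\frac{2\sqrt2\,\pi}{P_{j_i}},\qquad c_i=\frac{\theta_i}{t_{j_i}},\qquad v_i=\sum_{l<i}\frac{c_l}2\Big(g_l-\cot\frac{\theta_l}2\,h_l\Big).$$
The vector $v_i$ depends only on earlier choices. Since $t_j\to0$ and $t_jP_j\to\infty$ along the subsequence, we can arrange
$$c_i\le2^{-i}\min\{1,t_{j_1},\dots,t_{j_{i-1}}\},\qquad(c_i+t_{j_i})\|v_i\|\le1.\tag{3.15}$$
Define linear operators by
$$Be=\sum_ic_ig_i,\qquad Bg_i=-c_ie,\qquad Bh_i=0,$$
$$Te=e,\qquad Tg_i=\cos\theta_i\,g_i+\sin\theta_i\,h_i,\qquad Th_i=-\sin\theta_i\,g_i+\cos\theta_i\,h_i .$$
Then $B$ is skew-adjoint, $\|B\|\le1$, and $T$ is orthogonal. For $G(x,y)=\langle Bx,y-x\rangle$ we have $S_r=(I+rB)^{-1}$ and $F=\mathbb Re\cap\ker B=\{0\}$. Direct calculation gives
$$(T-I)v_i=\sum_{l<i}c_lTg_l,\qquad\|Bv_i\|\le\tfrac12.\tag{3.16}$$
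Take $A=I$, $\gamma=1$ and $f\equiv e$. The scheme becomes
$$x_{n+1}=\alpha_ne+(1-\alpha_n)Q_nx_n,\qquad Q_n=\tfrac12(I+TS_{r_n}),\qquad\|Q_n\|\le1 .$$

*An approximate orbit.* Fix $i$ and abbreviate $N=2^{j_i}$, $P=P_{j_i}$, $t=t_{j_i}$ and $\theta=\theta_i\le t$. For $N\le n\le2N$ put
$$a_n=\frac{1-\cos(2\pi n/P)}2,\qquad\psi_n=a_ne+\frac{\sin(2\pi n/P)}{\sqrt2}\,g_i-(1-a_n)h_i,\qquad\xi_n=\psi_n+ta_nv_i .$$
Then $\|\psi_n\|=1$, $\|\xi_n\|\le2$ and $\langle e,\xi_n\rangle=a_n$. We claim that, with an absolute implied constant,
$$Q_n\xi_n=\xi_{n+1}+O(t^2)\qquad(N\le n<2N).\tag{3.17}$$

If $P\mid n$, then $\xi_n=-h_i\in\ker B$, so $S_1\xi_n=S_t\xi_n$. Thus for every $n$ in question we may compute with $S_t=I-tB+t^2B^2S_t$. This gives
$$Q_n\xi_n=\xi_n+\tfrac12(T-I)\xi_n-\tfrac t2TB\xi_n+O(t^2).$$
Consider the contribution $-\frac t2a_nTBe=-\frac t2a_n\sum_lc_lTg_l$. By (3.16), its terms with $l<i$ cancel $\frac12(T-I)(ta_nv_i)$. By (3.15), its terms with $l>i$ have sum $O(t^2)$. Also $\frac t2TB(ta_nv_i)=O(t^2)$ by (3.16). Expanding the rotation through $\theta\le t$, we obtain
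$$Q_n\xi_n=\psi_n+W\psi_n+ta_nv_i+O(t^2),$$
where
$$We=-\tfrac\theta2g_i,\qquad Wg_i=\tfrac\theta2(e+h_i),\qquad Wh_i=-\tfrac\theta2g_i .$$
Since $2\pi/P=\theta/\sqrt2$, the formula for $\psi_n$, viewed as a function of a real variable, solves $\psi'=W\psi$. Hence $\psi_{n+1}=\psi_n+W\psi_n+O(\theta^2)$. Finally,
$$t\,|a_{n+1}-a_n|\,\|v_i\|\le t\theta\|v_i\|=t^2c_i\|v_i\|\le t^2 .$$
This proves (3.17).

*Failure of convergence.* Suppose $x_n\to0$, and fix $\varepsilon>0$. For large $i$ we have $\|x_n\|\le\varepsilon$ on $[N,2N]$. By (3.17),
$$\|Q_nx_n-\varepsilon\xi_{n+1}\|^2\le\|x_n-\varepsilon\xi_n\|^2+K_0\varepsilon^2t^2$$
with an absolute constant $K_0$. Since $x_{n+1}=Q_nx_n+\alpha_n(e-Q_nx_n)$ and $Q_nx_n\to0$,
$$\|x_{n+1}-\varepsilon\xi_{n+1}\|^2\le\|x_n-\varepsilon\xi_n\|^2+K_0\varepsilon^2t^2-2\varepsilon\alpha_na_{n+1}+o(\alpha_n).$$
Sum over $N\le n<2N$. Both endpoint terms tend to $\varepsilon^2$ as $i\to\infty$. Moreover $Nt^2\le M$, $1/(3N)\le\alpha_n\le1/N$, and $\sum a_{n+1}=N/2$. We obtain $0\le K_0M\varepsilon^2-\varepsilon/3$, which is false for small $\varepsilon$. □

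**Remark 3.8.** In (3.14) take $P_j=2^{\lfloor3j/4\rfloor}$ and $t_j=2^{-aj}$ with $a\ge0$. Condition (W2) holds for every $a$, so the scheme converges on every finite-dimensional problem. By Theorem 3.7, it converges for all data exactly when
$$a<\tfrac12\quad\text{or}\quad a\ge\tfrac34 .$$
Passing from $a=3/4$ to $a=1/2$ does not decrease any $r_n$, yet it destroys convergence. So no condition consisting only of lower bounds on $(r_n)$ can characterize convergence for all data.

**Remark 3.9.** Conditions (B1) and (R1) give Corollary 3.6(ii) with $N=0$, so [5, Theorem 3.3] follows without (R2). Theorem 3.4 also contains [13, Theorem 3.1]. To see this, use (T2) with $\beta_n=0$, $A=I$, $\gamma=1$ and the contraction $f\circ P_C$. Condition (1.3) with $m=1$ implies (W1), and with $m=2$ it implies $\alpha(E(\varphi))<\infty$ for every $\varphi$.

Both extensions are strict. Let $\alpha_n=1/(n+2)$ and let $\beta_n$ be constant. Let $r_n=1$ on an increasing sequence $(n_k)$ with $n_{k+1}/n_k\to1$, and let $r_n\in\,]0,1/(n+1)]$ be arbitrary elsewhere. Then (3.1) holds with $m(n)$ the first $n_k\ge n$. So Theorem 3.4(a) gives convergence under (T1) or (T2), without (E5) or compactness. For $n_k=k^2$, conditions (R1) and (R2) fail, and (1.3) fails for both exponents.
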